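# THE PRICE OF ONE RANDOM VECTOR IN GREEDY PURE PIXEL IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SD-ReOMP identifies the pure pixels of $N$ endmembers by running orthogonal matching pursuit on one random combination of the pixels. It resembles vertex component analysis (VCA), but reuses its random vector in all $N$ steps. We ask what this reuse costs under bounded noise. For a Gaussian combination and linearly independent endmembers with pure pixels, we prove that SD-ReOMP tolerates noise that is inverse polynomial in $N$ and two condition numbers. When these two numbers are bounded, we determine the worst-case threshold up to a factor of $\log^2N$. It is $N^{-3}$ for noise measured by its $\ell_1$-norm in abundance coordinates, and $N^{-7/2}$ for Euclidean noise with an unrestricted number of pixels. Boosting with polynomially many runs changes neither exponent. On the class of scenes that gives our lower bounds, redrawing the vector tolerates $N^2$ times more noise, up to logarithms.

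## 1. INTRODUCTION

A pixel of a hyperspectral image usually covers several materials, and its spectrum is modeled as a convex combination of their signatures, called endmembers. If every material occupies some pixel alone, the endmembers can be recovered by finding those pure pixels. The self-dictionary multiple-measurement vector (SD-MMV) formulation [1, 2] treats this search as sparse regression of the data on itself.

Fu *et al.* [3] applied the reduce-and-boost method (ReMBo) of [4] to this formulation. Their algorithm, SD-ReOMP, merges the pixels into one random vector and runs orthogonal matching pursuit (OMP) on it. They proved that it is almost surely exact without noise, noted its resemblance to VCA [5], and reported that repeated runs help on noisy data. However, VCA draws a new direction in each step, while SD-ReOMP draws only once. Its later directions therefore depend on pixels that were chosen with the same randomness.

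Existing noise analyses do not address this dependence. The successive projection algorithm (SPA) is deterministic. Its robustness was proved in [6] and improved by preconditioning in [7], and its error bound was shown to be tight in [8]. The journal version [9] of [3] treats noise but leaves the ReMBo variant aside. A guarantee for VCA follows from [10], as observed in [11]. It uses a fresh direction in each step and requires noise of order $N^{-9}$ in a spectral-norm model. The analysis of ReMBo in [12] concerns noiseless $\ell_1$-minimization. To our knowledge, neither a noise guarantee nor a lower bound is known for SD-ReOMP.

We prove both, and they match up to logarithms when the condition numbers of Sec. 2.2 are bounded. The guarantee uses leave-one-out arguments in the spirit of the isolation lemma [13] and of winner and loser gaps [14]. The lower bound exposes a failure caused by reuse: selecting a nearly pure pixel can drive two later candidates into a tie.

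## 2. REVIEW OF SD-REOMP

### 2.1. Model and Algorithm

A *scene* is a matrix $X\in\mathbb R^{M\times L}$ with columns

$$x[n]=As[n]+v[n],\qquad n=1,\dots,L.$$

Here $A=[a_1,\dots,a_N]$ has full column rank, $N\ge2$, and each abundance vector $s[n]$ is nonnegative and sums to one. We assume that every unit vector $e_j$ occurs among the columns of $S=[s[1],\dots,s[L]]$. Repeated and nearly pure pixels are allowed. The scene, including its noise $v[n]$, is fixed before the algorithm draws its random vector.

> **Algorithm 1: SD-ReOMP [3], with Gaussian weights**
>
> Draw $\xi\sim\mathcal N(0,I_L)$ and set $r=\bar x=X\xi$.
>
> For $k=1,\dots,N$:
> 1. Select a pixel $\hat n_k$ that maximizes the *score* $|r^Tx[n]|$, breaking ties arbitrarily.
> 2. Let $r$ be the component of $\bar x$ orthogonal to $x[\hat n_1],\dots,x[\hat n_k]$.

A run *succeeds* if every endmember has abundance greater than $1/2$ in some selected pixel. The letters $c,C$ denote positive absolute constants.

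### 2.2. Noise Levels and Condition Numbers

The algorithm is invariant under scaling, so we normalize $\sigma_{\min}(A)=1$. We use two noise levels,

$$\epsilon=\max_n\|v[n]\|_2,\qquad \nu=\max_n\max\{\|A^\dagger v[n]\|_1,\ \|P_A^\perp v[n]\|_2\},$$

where $P_A^\perp$ projects onto the orthogonal complement of the range of $A$. Note that $\nu\le\sqrt N\epsilon$.

Let $h$ be the largest Euclidean norm of a row of $S$, and put $\chi=h/\sigma_N(S)$. We always have $1\le\chi\le\sqrt L$. For abundances drawn uniformly from the simplex, $\chi\to\sqrt2$ as $L\to\infty$.

Let $G=A^TA$. For an index set $J$, let $G^J=A^TP_{A_J}^\perp A$. Let $T^J$ be the $N\times N$ matrix whose rows in $J$ form $A_J^\dagger A$ and whose other rows vanish. Then

$$G=G^J+(T^J)^TG.\tag{1}$$

Define

$$H_{jl}=\max_J\max\{|G^J_{jl}|,|T^J_{jl}|,|T^J_{lj}|\},\qquad \Lambda=\max_j\sum_lH_{jl}.$$

The matrix $H$ is symmetric, $H_{jj}\ge1$, and $\Lambda\le N\kappa(A)^2$. Orthonormal endmembers give $\Lambda=1$.

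More generally, suppose that before normalization the endmembers have unit norm and cumulative coherence [15] $\mu=\max_j\sum_{l\ne j}|a_j^Ta_l|<1$. Expanding $G_{JJ}^{-1}$ in a Neumann series then gives $\Lambda\le8/(1-\mu)^2$.

## 3. SD-REOMP IN THE PRESENCE OF NOISE

### 3.1. A Guarantee for One Random Vector

Does the algorithm tolerate more than exponentially small noise? A union bound over the $2^N$ possible sets of selected endmembers cannot show this, but the answer is yes.

**Theorem 1** *Consider any scene as in Sec. 2.1. Let $0<p<1$ and $\gamma=\log(2N\chi\Lambda/p)$, and suppose that*

$$\nu\le\frac{c\,p^2}{\chi^2\Lambda^4\gamma^2N^3}.\tag{2}$$

*Then, with probability at least $1-p$, Algorithm 1 succeeds and there is an ordering $j_1,\dots,j_N$ of the endmembers such that*

$$1-s_{j_k}[\hat n_k]\le C\chi\Lambda\sqrt\gamma\,N^2\nu/p\qquad\text{for all }k.\tag{3}$$

We first explain the exponent. For orthonormal endmembers and isotropic $\bar x$, the noiseless algorithm sorts $N$ Gaussian magnitudes, whose smallest gap is about $N^{-2}$. A gap $g$ allows the selection of a pixel with impurity $\nu/g$, which shifts later correlations by a similar amount. Comparing the largest shift with the smallest gap would require $\nu\lesssim N^{-4}$. We gain a factor of $N$ by showing that large shifts rarely meet small gaps.

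*Proof of Theorem 1:* The case $\nu=0$ is Theorem 2 of [3], so assume $\nu>0$.

**Step 1: The merged vector.** Rescale $\xi$ to have covariance $h^{-2}I$. Write

$$x[n]=A(s[n]+\zeta[n])+w[n],\qquad \bar x=A\bar z+\bar w,$$

where $w[n]$ and $\bar w$ are orthogonal to the range of $A$. Put

$$B=8\sqrt\gamma,\qquad \tau=3\nu\Lambda B,\qquad \phi=8\chi\tau\log\frac{e}{8\chi\tau}.$$

Since $a\log(e/a)$ increases on $(0,1]$, assumption (2) gives $\nu\le\tau\le\phi$ and

$$\chi\Lambda^3BN^3\phi\le c'p^2,\tag{4}$$

where $c'\to0$ as $c\to0$. In particular, we may assume $\nu N\chi\le1/3$ and $\Lambda\nu^2N^2\le1/8$.

The rows of $S$ sum to the all-one vector, so $\sqrt L\le Nh$. The matrices with columns $\zeta[n]/h$ and $w[n]/h$ therefore have Frobenius norm at most $\nu N$. Consequently,

$$\operatorname{Var}\bar z_j\le4,\qquad \mathbb E\|\bar w\|_2^2\le\nu^2N^2,\qquad \operatorname{Cov}\bar z\succeq(2\chi)^{-2}I.$$

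Since $G\succeq I$, the covariance bound also holds for $y=A^T\bar x=G\bar z$. Thus each $y_l$ has density at most $\chi$ conditionally on the other coordinates, which we denote by $y_{-l}$.

**Step 2: Leaving out one endmember.** For an index set $Q$, the *$Q$-run* is OMP applied to $\bar x$ with the dictionary $\{a_j:j\notin Q\}$. The *reference run* has $Q=\emptyset$. In any such run, let $J_k$ be the set selected before step $k$, let $j_k$ be the winner of that step, and put

$$u_k=G^{J_k}\bar z,\qquad \lambda_k=|u_{k,j_k}|,\qquad g_{kl}=\lambda_k-|u_{kl}|.$$

By (1), for $l\notin J_k$,

$$u_{kl}=y_l-\sum_{j\in J_k}T^{J_k}_{jl}y_j.\tag{5}$$

Hence ties have probability zero, and the $Q$-run depends only on $(y_j)_{j\notin Q}$.

Say that $l\notin Q$ *loses* step $k$ if it is still unselected after that step. In that case the $Q$-run agrees through step $k$ with the $(Q\cup\{l\})$-run. The latter is a function of $y_{-l}$, and it determines both $\lambda_k$ and the sum in (5). Losing with $g_{kl}\le t$ therefore confines $y_l$ to two intervals of length $t$ determined by $y_{-l}$. For any $t\ge0$ that is a function of $y_{-l}$, we obtain

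$$\Pr\{l\text{ loses step }k,\ g_{kl}\le t\mid y_{-l}\}\le2\chi t.\tag{6}$$

Set $f_{kl}=\min\{1,4\tau/g_{kl}\}$ if $l$ loses step $k$, and $f_{kl}=0$ otherwise. Integrating (6) gives, in every $Q$-run,

$$\mathbb E[f_{kl}\mid y_{-l}]\le\int_0^1\min\{1,8\chi\tau/s\}\,ds=\phi.\tag{7}$$

**Step 3: Large shifts rarely meet small gaps.** In the reference run, define

$$\pi_{kl}=2\Lambda N\tau+4\Lambda B\sum_{i<k}\sum_m(H_{lm}+H_{lj_i})f_{im}.$$

Step 5 will show that this bounds the perturbation of $u_{kl}$. We claim that, except with probability $C\chi\Lambda^2BN^3\phi$,

$$g_{kl}\ge2(\pi_{kl}+\pi_{kj_k})\quad\text{whenever }l\text{ loses step }k.\tag{8}$$

Separate the terms with $m=l$ by writing $D_{kl}=\sum_{i<k}f_{il}$ and

$$W_{kl}=\sum_{i<k}\sum_{m\ne l}(H_{lm}+H_{lj_i}+H_{j_km}+H_{j_kj_i})f_{im}.$$

For a loser $l$, we have $\pi_{kl}+\pi_{kj_k}\le4\Lambda N\tau+4\Lambda B(W_{kl}+2\Lambda D_{kl})$. A violation of (8) thus implies one of

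$$\text{(a) }g_{kl}\le24\Lambda N\tau,\qquad \text{(b) }g_{kl}\le24\Lambda BW_{kl},\qquad \text{(c) }g_{kl}\le48\Lambda^2BD_{kl}.$$

By (6) and a union bound over $k,l$, case (a) has probability at most $48\chi\Lambda N^3\tau$.

For (b), fix $l$. When $l$ loses step $k$, we may evaluate $W_{kl}$ in the $\{l\}$-run, where it is a function of $y_{-l}$. The winners are distinct, so in that run

$$\sum_kW_{kl}\le\sum_{i,m}(NH_{lm}+NH_{lj_i}+2\Lambda)f_{im}.$$

When $f_{im}>0$, the index $j_i$ is also the $i$th winner of the $\{l,m\}$-run, which is a function of $y_{-m}$. Hence (7) gives $\mathbb E\sum_iH_{lj_i}f_{im}\le\Lambda\phi$ for each $m$. Applying (7) directly to the other terms yields $\mathbb E\sum_kW_{kl}\le4\Lambda N^2\phi$. By (6), summed over $k$ and $l$, case (b) has probability at most $192\chi\Lambda^2BN^3\phi$.

In (c), the width depends on $y_l$, so we leave out the winner instead. Put $t=48\Lambda^2B$ and fix $j\ne l$. In the $\{j\}$-run, let $k^*$ be the first step with $g_{kl}\le tD_{kl}$, and let $D^*=D_{k^*l}$. This step exists because $g_{kl}=0$ when $l$ wins. Both $k^*$ and $D^*$ are functions of $y_{-j}$, and $\mathbb ED^*\le N\phi$.

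Suppose that, in the reference run, (c) first holds for the loser $l$ at a step $k$ won by $j$. The two runs agree before step $k$, and removing $j$ can only lower $\lambda_k$. Therefore $k=k^*$ and

$$|u_{k^*l}|\le|u_{k^*j}|\le|u_{k^*l}|+tD^*.$$

By (5), this event has probability at most $2\chi tD^*$ given $y_{-j}$. Summing over $j,l$ bounds the probability of case (c) by $96\chi\Lambda^2BN^3\phi$. The claim follows.

**Step 4: The good event.** Let $F=\sum_{i,m}f_{im}$ in the reference run. Each of the following five statements fails with probability at most $p/8$.

- $\|\bar z\|_\infty\le B$ and $\|\bar w\|_2\le\nu NB$. This follows from the bound $\Pr\{\|Z\|_2^2>t\,\mathbb E\|Z\|_2^2\}\le\sqrt2e^{-t/4}$ for centered Gaussian $Z$.
- Inequality (8) holds, by Step 3 and (4).
- $F\le8N^2\phi/p$, by (7) and Markov's inequality.
- Every loser's gap is at least $p/(16\chi N^2)$, by (6).
- $\lambda_N\ge p/(16\chi N)$, by (5) and a union bound over the last winner.

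Assume all five. From (1), $u_N=u_k-(T^{J_N})^Tu_k$, so $\lambda_N\le\Lambda\lambda_k$. Also, $\pi_{kl}\le2\Lambda N\tau+8\Lambda^2BF$. For small $c'$, (4) now gives

$$\pi_{kl}\le\lambda_k/4\quad\text{for all }k,l,\qquad \Lambda(2F+N\nu)\le1/8.\tag{9}$$

**Step 5: The algorithm follows the reference run.** We prove by induction on $k$ that

$$\sum_{m\ne j_k}s_m[\hat n_k]\,g_{km}\le4\tau.\tag{10}$$

Here $g_{km}=\lambda_k$ for $m\in J_k$. Inequality (10) implies $s_m[\hat n_k]\le f_{km}$ for every loser $m$. For $k<N$, it also bounds the impurity $\delta_k=1-s_{j_k}[\hat n_k]$ by $\max_mf_{km}$.

Assume (10) for the steps $i<k$, and write $J=J_k$. Put $\Delta_i=s[\hat n_i]+\zeta[\hat n_i]-e_{j_i}$ and $\delta=\sum_{i<k}\|\Delta_i\|_1$. Then $\delta\le2F+N\nu$, so $\Lambda\delta\le1/8$. Write the algorithm's residual as $r=\bar x-\sum_{i<k}\beta_ix[\hat n_i]$, and set

$$\hat u=A^Tr,\qquad d=\sum_{i<k}\beta_i\Delta_i,\qquad Y=\max\{\|\beta\|_\infty,\|\hat u\|_\infty\}.$$

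Since $\hat u=G(\bar z-\sum_i\beta_ie_{j_i}-d)$, we have

$$\hat u=u_k-G^Jd+(T^J)^T\hat u,\qquad \beta=\big(T^J(\bar z-d)\big)_J-G_{JJ}^{-1}\hat u_J.\tag{11}$$

Moreover, $\|d\|_\infty\le\delta Y$ and $\|P_A^\perp r\|_2\le\nu N(B+Y)$. Orthogonality of $r$ to the selected pixels gives

$$\|\hat u_J\|_1\le\delta Y+\nu^2N^2(B+Y).$$

Substituting in (11) and using $\|G_{JJ}^{-1}\|_2\le1$, we find

$$Y\le\Lambda B+2\Lambda\delta Y+\Lambda\nu^2N^2(B+Y),$$

and hence $Y\le2\Lambda B$. It follows that, for every pixel,

$$|r^Tx[n]-\hat u^Ts[n]|\le\nu Y+\nu^2N(B+Y)\le\tau.\tag{12}$$

Applied to a selected pixel, (12) gives $|\hat u_{j_i}|\le\tau+2\delta_iY$. The columns of $G^J$ indexed by $J$ vanish, and every $m\notin J$ lost all earlier steps. The first identity in (11) therefore yields

$$|\hat u_l-u_{kl}|\le Y\Big(N\Lambda\nu+\sum_{i<k}\sum_mH_{lm}f_{im}\Big)+\Lambda\tau+2Y\sum_{i<k}H_{lj_i}\delta_i\le\pi_{kl}.$$

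By (8) for losers and (9) for indices in $J$, we conclude that $|\hat u_{j_k}|-|\hat u_m|\ge g_{km}/2$ for every $m\ne j_k$.

By (12), a pure pixel of $j_k$ has score at least $|\hat u_{j_k}|-\tau$. The selected pixel has score at most

$$|\hat u_{j_k}|-\tfrac12\sum_{m\ne j_k}s_m[\hat n_k]g_{km}+\tau.$$

Comparing the two proves (10).

Finally, (10) and the gap bounds of Step 4 give $\delta_k\le64\chi N^2\tau/p$ for all $k$. This is (3), and it is less than $1/2$ by (4). □

### 3.2. A Matching Lower Bound

The sorting picture suggests that noise of order $N^{-2}$ might be tolerable. It is not, even for orthonormal endmembers and balanced abundances.

**Theorem 2** *For all integers $N\ge b\ge6$ and $1\le m\le b/3$, there is a nonnegative scene with $A=I_N$, $\chi\le2$, $\kappa(XX^T)\le2$, and*

$$L\le C2^mN^6,\qquad \nu\le b^{-3},\qquad \epsilon\le b^{-3}m^{-1/2},$$

*on which Algorithm 1 succeeds with probability at most $\exp(-cN/b)$.*

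Take $b$ to be a small constant multiple of $N$. Then $m=1$ gives likely failure at $\nu=O(N^{-3})$ with polynomially many pixels. The choice $m=\lfloor b/3\rfloor$ gives likely failure at $\epsilon=O(N^{-7/2})$ with exponentially many pixels. Since $\nu\le\sqrt N\epsilon$, Theorem 1 matches both bounds up to a factor $O(\log^2N)$ when $\chi,\Lambda,1/p$ are bounded.

The construction uses perturbed midpoints, a familiar test for pure pixel algorithms [6]. The new ingredient is a slight rounding of the vertices. If three correlations lie within about $\sqrt\nu$ of each other, the best pixel near one vertex leaves the other two correlations within $O(\nu)$. Such a triple occurs with probability of order $N^3\nu$.

*Proof of Theorem 2:* We first obtain a constant failure probability for $N=b$.

**Step 1: The scene.** Put $\omega=\alpha b^{-3/2}$ and $\nu_0=100\omega^2$, where $\alpha\le0.1$ is a sufficiently small absolute constant. Partition the endmembers into one index $0$, a set $\mathcal R$ of size $m$, and a set $\mathcal V$ of size at least $b/2$. Use the following abundances, with $i,j,l\in\mathcal V$ distinct.

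- *Midpoints:* $(e_j+e_l)/2$.
- *Rounding pixels:* $(1-2\omega-t^2)e_i+(\omega+t)e_j+(\omega-t)e_l+t^2e_0$, for each $t\in\omega^2\mathbb Z$ with $|t|\le\omega/2$.

Include each of them with every noise vector $(\nu_0/m)\sum_{j\in Q}e_j$, where $Q\subseteq\mathcal R$. This gives $L_0\le C2^mb^{9/2}$ pixels satisfying the stated noise bounds.

Add $K$ noiseless copies of each $e_j$. Then $z=\bar x/\sqrt K$ has covariance $I+E$, with $E\succeq0$ and $\|E\|_F\le4L_0/K$. By Pinsker's inequality, its law is within $4L_0/K$ of $\mathcal N(0,I)$ in total variation. Take $K$ to be a sufficiently large constant multiple of $L_0$. The bounds on $\chi$ and $\kappa(XX^T)$ then hold, and it suffices to treat standard Gaussian $z$.

For a residual $r$ with $\lambda=\|r\|_\infty$, the best pure pixel has score $\lambda$. A pixel with abundance $s$ has score at most $\sum_js_j|r_j|+\nu_0\lambda$. A rounding pixel puts weight at least $\omega/2$ on each of $i,j,l$, so it can be selected only if

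$$|r_i|,|r_j|,|r_l|\ge(1-200\omega)\lambda.\tag{13}$$

**Step 2: An isolated triple.** Call a triple in $\mathcal V$ *close* if the smallest of its three values $|z_j|$ is at least $1-200\omega$ times the largest. For a triple $\mathcal T\subseteq\mathcal V$, consider these conditions.

- (i) Its three coordinates lie in $[1,2]$ and differ by at most $\omega/2$.
- (ii) $|z_0|>3$ and $m^{-1}\sum_{j\in Q^*}z_j\ge0.1$, where $Q^*=\{j\in\mathcal R:0<z_j<0.9\}$.
- (iii) No other $|z_j|$ lies within $1000\omega$ of a coordinate of $\mathcal T$, and no triple disjoint from $\mathcal T$ is close.

Condition (i) has probability $\Theta(\omega^2)$. The average in (ii) lies in $[0,0.9]$ and has mean greater than $0.13$. So (ii) has probability bounded below, and it is independent of (i).

Given (i), condition (iii) fails with probability $O(b\omega+b^3\omega^2)$, because $|z_j|$ and $\log|z_j|$ have bounded densities. Under (i)–(iii), $\mathcal T$ is the only close triple, so the events for different $\mathcal T$ are disjoint. Their union has probability at least

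$$c\,b^3\omega^2-C(b^4\omega^3+b^6\omega^4)\ge c\alpha^2-C(\alpha^3+\alpha^4),$$

which is a positive constant for small $\alpha$.

**Step 3: The triple forces a midpoint.** Assume (i)–(iii), and suppose that no midpoint is selected. Selecting a pure pixel sets one coordinate of the residual to zero. By (13) and (iii), only pure pixels are selected until $\lambda=\max_{j\in\mathcal T}z_j$.

At that time $r_0=0$, and the coordinates in $Q^*$ are intact. The noise vector indexed by $Q^*$ therefore adds at least $0.1\nu_0=10\omega^2$ to an inner product with $r$. Some rounding pixel on $\mathcal T$ with $t=0$ then has score at least $\lambda-\omega^2+10\omega^2>\lambda$. So a rounding pixel $x$ is selected, and by (13) its indices $i,j,l$ form $\mathcal T$. If its noise is $v$, its score is

$$r^Tx=z_i-\omega(2z_i-z_j-z_l)+t(z_j-z_l)-t^2z_i+r^Tv.$$

Over real $t$, this is maximized at $t^*=(z_j-z_l)/(2z_i)$, and $|t^*|\le\omega/4$. Hence the selected value satisfies $|t-t^*|\le\omega^2/2$.

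Let $x'$ be $x$ with the previously selected coordinates set to zero. The next residual is $r'=r-\beta x'$, where $\beta=r^Tx/\|x'\|_2^2$. We have $r^Tx=z_i+O(\omega^2)$ and $\|x'\|_2^2=1-4\omega+O(\omega^2)$, so $|\beta-z_i|\le10\omega$. It follows that

$$|r'_j-r'_l|=|2(t^*-t)z_i+2t(z_i-\beta)|\le12\omega^2.\tag{14}$$

Furthermore, $r'_j,r'_l\ge\lambda-4\omega$ and $r'_i=O(\omega)$. By (iii), every other coordinate has magnitude at most $\lambda-999\omega$. Thus $\lambda'=\|r'\|_\infty=\max\{r'_j,r'_l\}$, and (13) excludes all rounding pixels at the next step.

The noise indexed by $Q^*$ still adds at least $10\omega^2-\beta\nu_0^2\ge9\omega^2$. By (14), the midpoint of $j,l$ with this noise has score at least $\lambda'-6\omega^2+9\omega^2>\lambda'$. It beats every pure pixel, so a midpoint is selected within the first $b$ steps, a contradiction.

A run that selects a midpoint fails, since its other $b-1$ pixels can each have abundance above $1/2$ in only one endmember.

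**Step 4: Amplification.** For general $N$, place $\lfloor N/b\rfloor$ copies of this scene on disjoint sets of coordinates. Give each remaining endmember $K$ noiseless pure pixels. The blocks of $\bar x$ are independent, and the projections act block by block. The pixels selected from a block thus form an initial segment of a run on that block alone.

A successful run takes exactly $b$ pixels from every block, none of them a midpoint. Its probability is therefore at most $(1-c)^{\lfloor N/b\rfloor}\le\exp(-cN/(2b))$. □

## 4. COMPARISON WITH EXISTING ALGORITHMS

First consider boosting, which repeats Algorithm 1 and keeps one of the outputs. Theorem 2 limits its benefit, whichever rule is used to choose that output.

**Corollary 1** *Let $2\le R\le e^{cN}$. There is a scene with $A=I$, $\chi\le2$,*

$$\nu\le C\Big(\frac{\log R}{N}\Big)^3\quad\text{and}\quad \epsilon\le C\Big(\frac{\log R}{N}\Big)^{7/2},$$

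*on which $R$ independent runs all fail with probability at least $1-1/R$.*

*Proof of Corollary 1:* Let $c_1\le1$ be the constant in the exponent of Theorem 2. Choose $b=\lfloor c_1N/(2\log R)\rfloor$ and $m=\lfloor b/3\rfloor$. Each run succeeds with probability at most $R^{-2}$, and a union bound finishes the proof. □

Next consider redrawing the vector, as VCA does. The guarantee of [10, 11] is too weak in $N$ to separate the two methods, so we record a benchmark for the scenes of Theorem 2. It uses a standard estimate for the gap between the two largest Gaussian coordinates; see, for example, [16, App. D].

**Proposition 1** *Suppose that $A=I$ and $\kappa(XX^T)\le2$, and let $q=\min\{N,\log L\}$. In each step of Algorithm 1, replace $\bar x$ by a fresh copy of $X\xi$, or by a fresh standard Gaussian vector. The resulting algorithm succeeds with probability at least $0.9$ if $\epsilon\le c/(N\sqrt q\,\log^{3/2}N)$.*

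*Proof of Proposition 1:* Scale the fresh vectors to have covariance between $I$ and $2I$. Suppose that the earlier selections have distinct dominant endmembers $j_i$ and impurities with $\sum_{i<k}\delta_i\le1/8$. Let $U$ be the set of remaining endmembers.

The selected pixels and $\{e_l:l\in U\}$ form a matrix within $1/4+\sqrt N\epsilon\le1/2$ of a permutation matrix in spectral norm. Given the past, the new residual therefore satisfies $\operatorname{Cov}r_U\succeq I/4$.

With conditional probability at least $1-1/(20N)$, the following event $\mathcal E$ holds:

- all $|r^Tv[n]|$ are at most $\tau=C\epsilon\sqrt q$;
- each entry of $r_U$ lies within $B=C\sqrt{\log N}$ conditional standard deviations of its conditional mean given the other entries.

Let $j_k$ maximize $|r_l|$ over $U$, and let $g$ be its lead over the runner-up, or over zero if $|U|=1$. The standard normal hazard rate is at most $B+1$ on $(-\infty,B]$. Conditioning on the other entries thus gives

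$$\Pr\{\mathcal E,\ j_k=l,\ g\le t\}\le2(B+1)t\,\Pr\{j_k=l\}.$$

Summing over $l$ gives $\Pr\{\mathcal E,\ g\le t\}\le2(B+1)t$.

On $\mathcal E$, orthogonality implies $(1-\delta_i)|r_{j_i}|\le\tau+\delta_i\|r\|_\infty$. If $g\ge4\tau$, this forces $|r_{j_i}|\le|r_{j_k}|/2$, so every other coordinate trails $j_k$ by at least $g/2$. Comparing scores gives $\delta_k\le\min\{1,4\tau/g\}$, a bound that is trivial when $g<4\tau$.

Hence, given the past, $\mathbb E[\delta_k1_{\mathcal E}]\le a\log(e/a)$ with $a=8(B+1)\tau$. For small $c$, this is at most $1/(160N)$. Stop at the first step where $\mathcal E$ fails or the total impurity exceeds $1/8$. Each cause has probability at most $1/20$, by a union bound and Markov's inequality respectively. □

The table compares Euclidean noise levels over scenes with $A=I$ and $\kappa(XX^T)\le2$, omitting constants and logarithms.

| Method | $L$ polynomial in $N$ | $L$ unrestricted |
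|---|---|---|
| SPA [6] | tolerates $N^{-1/2}$ | tolerates $N^{-1/2}$ |
| Fresh vector in each step | tolerates $N^{-1}$ | tolerates $N^{-3/2}$ |
| SD-ReOMP | can fail at $N^{-3}$ | can fail at $N^{-7/2}$ |

The last two rows can use the same distribution for their random vectors, so the factor $N^2$ between them is due to reuse alone.

## 5. CONCLUSION AND DISCUSSION

One Gaussian vector suffices for robust pure pixel identification. For bounded $\chi$ and $\Lambda$, the worst-case thresholds of SD-ReOMP are $\nu\approx N^{-3}$ and $\epsilon\approx N^{-7/2}$, up to logarithms. On the scenes of Sec. 4, spending $N$ random vectors on separate steps gains a factor of about $N^2$, whereas spending them on separate runs leaves the exponents unchanged.

We do not claim that the powers of $\chi$, $\Lambda$ and $p$ in (2) are optimal. Since a bounded $\kappa(A)$ does not imply a bounded $\Lambda$, the exponent under that weaker assumption remains open. With polynomially many pixels and bounded $\chi,\Lambda$, our results place the Euclidean exponent between $3$ and $7/2$. The lower bound also uses designed noise, and independent sensor noise may allow a higher threshold.
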